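# Anytime-Valid Quantile Inference under Local Differential Privacy with Dishonest Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy, the analyst cannot check that a user has run the randomizer. We ask how many dishonest users it takes to invalidate the quantile confidence sequence of Cai, Hu and Wu (2026), which pools a growing number of stochastic-gradient chains and studentizes by their spread. With step sizes of order $t^{-a}$ and monitoring on time scale $M$, the critical number has order $M^{1/(4-2a)}$, polynomially below $M^{1/2}$. We identify the limiting worst-case miscoverage exactly, as a Brownian boundary-crossing probability. The cross-chain variance estimator nevertheless offers a defence: unlimited manipulation confined to $j$ chains multiplies the error probability by at most $e^{j/2}$, and this factor is sharp. Finally, a per-chain burn-in with exponent above $1/(2a)$ restores tolerance of order $M^{1/2}$, with the smallest worst-case bias available to any regular locally private estimator.

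**Keywords:** anytime-valid inference, breakdown, local differential privacy, manipulation attacks, stochastic approximation

## 1 Introduction

Local differential privacy (LDP) protects participants by having each of them randomize a record before sending it. The same design prevents the analyst from verifying a report. Someone who wants a salary median to look high, or a treatment to win an experiment, can simply send the bit that pushes in that direction. A confidence sequence must cover at every inspection time, so it gives such a participant many opportunities.

Cai, Hu and Wu (2026), henceforth CHW, construct an asymptotic confidence sequence for a quantile from one private bit per user. They pool stochastic gradient descent (SGD) chains whose number grows with the sample, and estimate the variance from the spread between chains. Their work builds on Liu et al. (2023), Zhu et al. (2024) and Cai et al. (2025), and assumes honest users. We ask how many dishonest users the construction can absorb. The estimator is asymptotically linear with a bounded influence function, which suggests that $o(\sqrt T)$ false reports among $T$ are harmless. This turns out to be false.

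Manipulation of LDP protocols was studied by Cheu, Smith and Ullman (2021) and Cao, Jia and Gong (2021); see Li et al. (2026) for a survey. Recent work treats robust histograms (Sun, Imola and He, 2026) and contaminated batches (Ng, Berrett and Yu, 2026). Li, Berrett and Yu (2023) obtain LDP minimax rates, including for the median, when the raw data are randomly contaminated. Without privacy, Wang and Ramdas (2023) give contamination-robust confidence sequences for means, and Chen, Keilbar and Wu (2023) bound the tails of the honest quantile recursion. To our knowledge, the coverage of an SGD-based interval under adversarially timed reports has not been determined.

Three features of the construction govern the answer. First, the restoring drift of a chain saturates far from the quantile, so early false reports have a superlinear effect. Second, displacing one chain also inflates the variance estimate, so an attack must be divided among several chains. Third, chains keep being created, so the attacker can wait for a favourable random fluctuation before acting.

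We obtain the following results.

1. We determine the critical number of dishonest users and the exact limiting miscoverage at that scale.
2. We determine the exact limiting miscoverage when a fixed number of chains is entirely under adversarial control.
3. We find the burn-in exponent at which root-sample-size tolerance returns, and show that the resulting bias constant is optimal among regular LDP estimators.

Section 2 describes the procedure and the adversary. Section 3 states the results, Section 4 applies them to A/B testing, and Section 5 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 The Chained Private Recursion

Let $q$ be the $\tau$-quantile of $F$, where $0<\tau<1$. When queried at $x$, an honest user holding $\xi\sim F$ reports $\mathbf 1(\xi\le x)$ with probability $r\in(0,1)$, and a fair coin otherwise. This is $\varepsilon$-LDP with $e^\varepsilon=(1+r)/(1-r)$. The report $Y$ has mean $p+g(x)$, where

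$$p=(1-r)/2+r\tau,\qquad g(x)=r\{F(x)-\tau\}.$$

The private gradient of CHW equals $Y-p$. Each chain starts from the same fixed $x_0$ and follows

$$x_{k,t}=x_{k,t-1}+\eta_t(p-Y_{k,t}).$$

After $T$ arrivals there are $\kappa=\kappa_T$ chains, with lengths $T_k$ and maximum length $N$. The schedule is deterministic. Each arrival goes to a shortest chain, and a chain is created only after its predecessor has caught up. Hence all chains but the newest have length $N$ or $N-1$. Just before a chain is created, all existing chains do; we call such times *balanced*.

With $\bar x_k$ the average of chain $k$, the estimators are

$$\widehat q_T=\frac1T\sum_kT_k\bar x_k,\qquad \widehat\sigma_T^2=\frac1\kappa\sum_kT_k(\bar x_k-\widehat q_T)^2 .$$

Fix $0<\alpha\le1/2$ and a monitoring start $m$. Put $M=m\log m/c_\alpha$, where $c_\alpha>0$ is a tuning constant of CHW. Their delayed-start sequence uses the mixture boundary of Robbins and Siegmund (1970):

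$$C_T=\Big[\widehat q_T\pm\max(\widehat\sigma_T,T^{-1})\frac{z(T/M)}{\sqrt T}\Big],\qquad z(u)^2=\Big(1+\frac1u\Big)\log\frac{1+u}{\alpha^2}.\tag{1}$$

### 2.2 Manipulation Model

Before each arrival, an adversary who knows $F$ and the past transcript may substitute its own user, who reports a bit of the adversary's choosing. The adversary may randomize. Define

$$\alpha_m(B,j)=\sup\ \mathbb P(q\notin C_T\text{ for some }T\ge m),$$

where the supremum is over adversaries who make at most $B$ substitutions in total, affecting at most $j$ chains. A superscript $\circ$ denotes a quantity computed from the same stream of honest users without substitutions.

### 2.3 A Procedure with Burn-In

Keep the recursion, but discard the first $\ell$ iterates of each chain. Let $\check q_T$ be the average of all retained iterates, and $\bar x_k'$ the retained average of chain $k$. Omitting the newest chain, set

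$$\check\sigma_T^2=\frac1{\kappa-1}\sum_{k<\kappa}(T_k-\ell)(\bar x_k'-\check q_T)^2 .$$

To protect against $B$ substitutions, report the interval $\check C_T$ with endpoints

$$\check q_T-\check\sigma_T\Big\{\frac{z(T/M)}{\sqrt T}+\frac BT\sqrt{\frac p{1-p}}\Big\},\qquad \check q_T+\check\sigma_T\Big\{\frac{z(T/M)}{\sqrt T}+\frac BT\sqrt{\frac{1-p}p}\Big\}.\tag{2}$$

This procedure is online, uses $O(\kappa)$ memory, and has the same privacy guarantee.

## 3 Time-Uniform Coverage under Manipulation

The following conditions hold throughout.

- **(A1)** $F$ has a bounded Lipschitz density $f$ with $f(q)>0$.
- **(A2)** $\eta_t=\eta_0t^{-a}$, with $\eta_0>0$ and $1/2<a<1$.
- **(A3)** The schedule satisfies the plateau condition of CHW, which gives the properties in Section 2.1, and $\kappa_T\sim c_0T^\nu$ with $c_0>0$ and $0<\nu<1-1/(2a)$.

Write $c=rf(q)$ and $\sigma^2=p(1-p)/c^2$. These conditions imply those of CHW. Their Theorems 1 and 2 therefore provide a standard Brownian motion $W$ such that, almost surely,

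$$T(\widehat q_T^\circ-q)=\sigma W(T)+o(\sqrt T),\qquad \widehat\sigma_T^\circ\to\sigma.\tag{3}$$

We use no other result from that paper.

Let $\theta=1/(2-a)$ and

$$K_+=\frac{\eta_0(1+r)}{2(2-a)}\Big[\Big\{\frac{1+r}{2r(1-\tau)}\Big\}^{1/(1-a)}-1\Big].$$

Define $K_-$ in the same way, with $\tau$ in place of $1-\tau$. We will show that $n$ false zeros at the start of a chain raise the sum of its iterates by about $K_+n^{2-a}$, and that no other placement does better.

Let $V_\pm(\beta)$ be the set of finitely supported nonnegative sequences $v$ with at most $j$ nonzero entries and $\sum_kv_k^\theta\le\beta K_\pm^\theta$. Define

$$b_\pm(u)=\inf_{v\in V_\pm(\beta)}\Big\{z(u)\sqrt{u+\|v\|_2^2}-\|v\|_1\Big\}.\tag{4}$$

**Theorem 1 (Critical Number of Users).** *Let $j\in\{1,2,\ldots,\infty\}$, and suppose $B_m/(\sigma\sqrt M)^\theta\to\beta\in[0,\infty)$. Then*

$$\lim_{m\to\infty}\alpha_m(B_m,j)=\mathbb P\{W(u)\ge b_+(u)\text{ or }W(u)\le-b_-(u)\text{ for some }u>0\}.$$

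*The limit is $\alpha$ when $\beta=0$. If $j>\min_uz(u)^2$, it is one for all sufficiently large $\beta$.*

The critical order is thus $M^{1/(4-2a)}$. For the value $a=0.6$ used in the experiments of CHW, it is $M^{5/14}$.

In (4), $v_k$ is the standardized displacement of chain $k$. The $\ell^1$ norm is the resulting bias, and the $\ell^2$ norm is the resulting inflation of the scale estimate. An optimal adversary waits until the honest error crosses $b_+$ or $-b_-$, and then supplies the first reports of the next few chains.

Privacy lowers the threshold further. As $r\downarrow0$, we have $K_\pm\asymp r^{-1/(1-a)}$ and $\sigma\asymp r^{-1}$. The critical scale $(\sigma\sqrt M/K_\pm)^\theta$ is then of order $(r^{a/(1-a)}\sqrt M)^\theta$.

The next theorem shows that the attack must involve several chains, however many users it controls.

**Theorem 2 (Captured Chains).** *For every integer $j\ge1$,*

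$$\lim_{m\to\infty}\alpha_m(\infty,j)=\mathbb P\{W(u)^2/u+j\ge z(u)^2\text{ for some }u>0\}\le\alpha e^{j/2}.$$

*For fixed $j$, the ratio of the two sides of the inequality tends to one as $\alpha\downarrow0$.*

At $\alpha=0.05$, complete control of one chain raises the limiting error to at most $0.083$. Since $\min_uz(u)^2\approx9.21$, ten chains suffice for certain failure. The limited effect of a few outliers on Student's statistic is classical (Ylvisaker, 1977). Theorem 2 gives its exact time-uniform form for adaptively captured chains.

**Theorem 3 (Burn-In).** *Let $\ell=\lceil m^\omega\rceil$ and $B=B_m=O(\sqrt M)$.*

*(i) Suppose $1/(2a)<\omega<1-\nu$, and fix $\delta>0$. With probability tending to one, uniformly over adversaries making at most $B$ substitutions, for all $T\ge m$,*

$$-(1+\delta)\frac{(1-p)B}{cT}-\frac\delta{\sqrt T}\le\check q_T-\widehat q_T^\circ\le(1+\delta)\frac{pB}{cT}+\frac\delta{\sqrt T},\tag{5}$$

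$$(1-\delta)\sigma^2\le\check\sigma_T^2\le(1+\delta)\Big(\sigma^2+\frac{B^2}{c^2T}\Big).\tag{6}$$

*Over the same adversaries, $\limsup_m\sup\mathbb P(q\notin\check C_T\text{ for some }T\ge m)\le\alpha$.*

*(ii) If $0\le\omega<1/(2a)$, some adversary with $o(\sqrt M)$ substitutions makes $\sqrt T(\check q_T-q)\to\infty$ in probability at $T=\lceil M\rceil$.*

Taking $B=0$ in (5) and (6) shows that the burn-in costs nothing to first order. The range of $\omega$ in (i) is nonempty precisely when $\nu<1-1/(2a)$, which is the upper limit on chain growth already imposed by CHW.

The constants in (5) cannot be improved by changing the privacy mechanism. For a Lipschitz function $\chi:\mathbb R\to[0,1]$ with $\int\chi\,dF=\tau$, and small $|s|$, let

$$dF_s=\Big\{1+s\frac{\tau-\chi}{\tau(1-\tau)}\Big\}dF .$$

Call an estimator $\widetilde q_T$ *regular* if, for every such $\chi$, the error $\sqrt T\{\widetilde q_T-q(F_{h/\sqrt T})\}$ has a limit law under honest sampling from $F_{h/\sqrt T}$ that does not depend on $h$.

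**Proposition 4 (Unavoidable Bias).** *Consider a regular estimator based on any sequentially interactive $\varepsilon$-LDP protocol, and fix $\beta,\delta>0$. An adversary with at most $\beta\sqrt T$ substitutions, sending messages of its choice, can shift the limit law of $\sqrt T(\widetilde q_T-q)$ upward by at least $(1-\delta)p\beta/c$. Another can shift it downward by at least $(1-\delta)(1-p)\beta/c$.*

The proof imitates a nearby population, an idea used by Cheu, Smith and Ullman (2021). Here it supplies the constant that matches (5).

## 4 Application to Quantile A/B Testing

Suppose two arms satisfying (A1)–(A3) are sampled alternately. The test of CHW rejects equality of their quantiles when the two arm-wise intervals, each at level $\alpha/2$, become disjoint.

**Corollary 5 (False Rejections).** *Suppose the two quantiles are equal. If $B_m/M^{1/(4-2a)}\to\infty$, an adversary with at most $B_m$ substitutions can make the test based on (1) reject with probability tending to one. The substitution times and reports can be fixed in advance. With the intervals (2), under the conditions of Theorem 3(i), the limiting rejection probability is at most $\alpha$.*

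## 5 Concluding Remarks

Creating chains supplies a variance estimate, but it also repeatedly exposes large step sizes to whoever arrives next. Cross-chain studentization limits what an attacker can achieve through a few chains. A sufficiently long burn-in removes the superlinear effect altogether.

Our results are asymptotic and allow the adversary to choose when its users arrive. Three cases are not covered: random arrival order, the critical burn-in $\ell\asymp M^{1/(2a)}$, and logarithmic schedules, under which chains are created too rarely for the waiting strategy used here.

## Appendix A. Auxiliary Results

### A.1 Conventions

Translate so that $q=0$. Represent an honest report at $x$ as $\mathbf 1\{U\le p+g(x)\}$, with one independent uniform $U$ per arrival. Use the same uniforms for the manipulated and unmanipulated chains, as in the stability analysis of Hardt, Recht and Singer (2016), and put $d_{k,t}=x_{k,t}-x^\circ_{k,t}$.

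Conditional moments are taken given the past, including the adversary's decision about the current arrival. Let $n_k$ count the substitutions in chain $k$, and let $n_{k,0}$ count those reporting zero. We drop $k$ when considering one chain. The reflection $(x,Y,\tau)\mapsto(-x,1-Y,1-\tau)$ converts each upward bound into a downward one.

Write $L=\log T$. The letter $C$ denotes constants, and $\mathcal L$ denotes quantities of the form $CL^C$. Neither depends on the adversary. For martingale differences $|\zeta_i|\le1$ and deterministic weights $w_i$, we use

$$\Big|\sum w_i\zeta_i\Big|\le L\|w\|_2,\qquad \sum\zeta_i\le L^{-1}\sum\operatorname{Var}(\zeta_i\mid\text{past})+L^3.\tag{7}$$

The first bound fails with probability at most $2e^{-L^2/2}$, by Azuma's inequality. The second fails with probability at most $e^{-L^2}$, because $\exp\{\sum\zeta_i/L-\sum\operatorname{Var}(\zeta_i\mid\text{past})/L^2\}$ has mean at most one.

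For each $T$ we apply (7) to polynomially many sums. These bounds, and the approximations in (3), therefore hold for all $T\ge m$ outside an event whose probability tends to zero uniformly over adversaries. We work outside this event. All $o(\cdot)$ terms refer to $m\to\infty$, uniformly in $T\ge m$. By (A3),

$$N\sim T/\kappa,\qquad \mathcal L/\kappa=o(1),\qquad \mathcal L\kappa N^{1-a}=o(\sqrt T).\tag{8}$$

### A.2 Excursions

An *excursion above $y$* is a maximal run of local times $s+1,\ldots,s+J$ in $\{1,\ldots,T_k\}$ at which $x_t>y$. For $\mu>0$, define

$$\Phi_n(t)=\frac{\eta_0}{1-a}\{(p+\mu)(n\wedge t)^{1-a}-\mu t^{1-a}\},\qquad \Lambda=(1+p/\mu)^{1/(1-a)}.$$

For $n\ge1$, this function is unimodal and positive exactly on $(0,\Lambda n)$. Integration gives

$$\sum_{t\ge1}\Phi_n(t)^+=K(\mu)n^{2-a}+O(n),\qquad K(\mu)=\frac{\eta_0(p+\mu)(\Lambda-1)}{2-a}.\tag{9}$$

Note that $\sup g=r(1-\tau)$ and $K(\sup g)=K_+$.

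**Lemma 6.** *Fix $y>0$ and put $\mu=g(y)$. Every excursion above $y$ containing $n$ substituted zeros satisfies*

$$J\le C(n+L^{1/(1-a)}),\qquad \sum_{i=1}^J(x_{s+i}-y)\le K(\mu)n^{2-a}+\mathcal L(n+1).$$

*Proof.* Put $e_i=x_{s+i}-x_s$ and $e_i'=\sum_{h\le i}\eta_h(p-Y_{s+h})$. If $s=0$, then $e_i'=e_i$. If $s\ge1$, then $x_s\le y$, so all $e_i$ are positive. The ratios $w_h=\eta_h/\eta_{s+h}$ decrease and are at least one. Summation by parts gives

$$e_i'=w_ie_i+\sum_{h<i}(w_h-w_{h+1})e_h\ge e_i .$$

In both cases, $x_{s+i}-y\le e_i'+|x_0|$.

For $h\ge2$, the conditional mean of $p-Y_{s+h}$ is $p$ at a substituted zero. At every other step it is at most $-\mu$, because $\mu\le1-p$. Since $\eta_h$ decreases, the weighted sum of these bounds is largest when the substituted zeros come first. As $\sum\eta_h^2<\infty$, (7) yields

$$0<x_{s+i}-y\le\Phi_n(i)+CL,\qquad 1\le i\le J.$$

Taking $i=J$ bounds the length. Summing over $i$ and using (9) bounds the area. ∎

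Set $t_0=\lceil L^{2/(1-a)^2}\rceil$. Consider an excursion with no substituted zero that contains a time $t\ge t_0$. It starts after $t_0/2$, so it stays below $y+CL^{1/(1-a)}t_0^{-a}\le2y$. Summing Lemma 6 over the other excursions, and using reflection for the first bound, gives

$$\#\{t\ge t_0:|x_t|>2y\}\le CL^{1/(1-a)}n_k,\tag{10}$$

$$\sum_{t\ge t_0}(x_t-2y)^+\le K(g(y))\,n_{k,0}^{2-a}+\mathcal Ln_k.\tag{11}$$

Here we used superadditivity of $n\mapsto n^{2-a}$. In particular, $|x_t^\circ|\le2y$ for $t\ge t_0$. For $t\le t_0$, we have $|x_t|+|x_t^\circ|\le\mathcal L$ deterministically.

### A.3 Influence of Substitutions

**Lemma 7.** *Fix $\delta>0$. Every chain satisfies the following.*

*(a) $\sum_td_t^+\le(1+\delta)K_+n_{k,0}^{2-a}+\mathcal L(n_k+N^{1-a})$.*

*(b) Under the conditions of Theorem 3(i), if $T\le m^2$, then $\sum_{t>\ell}d_t^+\le(1+\delta)pn_k/c+\mathcal LN^{1-a}$.*

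*(c) If the substitutions are exactly the first $n$ reports, all equal to zero, and $T_k/n$ is sufficiently large, then*

$$\Big|\sum_td_t-K_+n^{2-a}\Big|\le\delta K_+n^{2-a}+\mathcal L(n+N^{1-a}).$$

*Proof.* Fix a small $\epsilon>0$. Choose $H\in(0,1)$ so that $g'\ge c/(1+\epsilon)$ on $[-2H,2H]$ and $\max\{g(H),cH\}\le\epsilon p$. Apply (10) with $y=H/5$. Then $|x_t^\circ|\le2H/5$ for $t\ge t_0$, and at most $CL^{1/(1-a)}n_k$ such times have $|d_t|\ge H$.

We first bound the contribution of small differences,

$$Q=\sum_{t=t_0}^{T_k-1}d_t^+\mathbf 1(d_t<H).$$

Let $G_t=\min(d_t^+,H)$. At an honest step, $d_t=d_{t-1}-\eta_tI_t$, where $I_t=Y_t-Y_t^\circ$ is zero or has the sign of $d_{t-1}$. Its conditional mean is $g(x_{t-1})-g(x_{t-1}^\circ)$. For $t>t_0$, it follows that $(G_t-G_{t-1})/\eta_t\le\Gamma_t$, where

$$\Gamma_t=\begin{cases}Y_t^\circ&\text{at a substituted step},\\-I_t&\text{at an honest step with }\eta_t\le d_{t-1}<H,\\|I_t|&\text{at an honest step with }|d_{t-1}|<\eta_t,\\0&\text{otherwise}.\end{cases}$$

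In the first three cases, the conditional means are at most $(1+\epsilon)p$, $-cd_{t-1}/(1+\epsilon)$ and $C\eta_t$, respectively. The terms of $Q$ outside the second case total at most $Hn_k+CN^{1-a}$. The conditional variances sum to at most $n_k+CQ+CN^{1-a}$. Hence (7) gives

$$\sum_{t>t_0}\Gamma_t\le(1+2\epsilon)pn_k-\frac{cQ}{1+\epsilon}+o(Q+n_k)+\mathcal LN^{1-a}.$$

For $t\ge t_0$, we have $\eta_{t+1}^{-1}-\eta_t^{-1}\le CL^{-2/(1-a)}$. Summation by parts therefore gives

$$\sum_{t>t_0}\frac{G_t-G_{t-1}}{\eta_t}\ge-\mathcal L-CL^{-2/(1-a)}\big(Q+CL^{1/(1-a)}n_k\big)=-\mathcal L-o(Q+n_k).$$

Combining these two inequalities, with $\epsilon$ small enough, shows that

$$Q\le(1+\delta)pn_k/c+\mathcal LN^{1-a}.\tag{12}$$

For (a), choose $y'$ so large that $K(g(y'))\le(1+\delta)K_+$. At times $t\ge t_0$ with $d_t\ge H$, use $d_t\le(x_t-2y')^++2y'+H$. Apply (11) at level $y'$ and the bound on the number of such times. Adding (12) and the times before $t_0$ proves (a).

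For (b), Lemma 6 shows that each excursion above $H/5$ or below $-H/5$ has length $O(\sqrt M)=o(\ell)$. One that contains a time after $\ell$ starts after $\ell/2$. It therefore moves by at most $O(\sqrt M\,\ell^{-a})=o(1)$. Thus $|d_t|<H$ for all $t>\ell$. Since $\ell\ge t_0$, (12) applies.

For (c), take $\mu=\sup g$. The conditional mean of $p-Y_t$ is $p$ for $t\le n$ and at least $-\mu$ afterwards. By (7), $x_t\ge\Phi_n(t)-CL$. Summing over $t\le\Lambda n$ and using $|x_t^\circ|\le\mathcal L$ gives $\sum d_t^+\ge K_+n^{2-a}-\mathcal Ln$. Part (a) supplies the matching upper bound. No substitute reports one, so the reflection of (a) gives $\sum d_t^-\le\mathcal L(n+N^{1-a})$. ∎

### A.4 Honest Chains and Studentization

**Lemma 8.** *For any deterministic lengths $0\le t_k\le T_k$,*

$$\Big|\sum_k\sum_{t\le t_k}x^\circ_{k,t}\Big|\le\mathcal L\Big\{\Big(\sum_kt_k\Big)^{1/2}+\sum_kt_k^{1-a}\Big\}.$$

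*The bound holds simultaneously for any polynomial number of such choices.*

*Proof.* Drop the superscript. The first $t_0$ iterates contribute at most $\mathcal L$ for each chain with $t_k\ge1$. For later times, (10) with small $y$ ensures that $|x_t|\le1$ and $x_tg(x_t)\ge cx_t^2/2$. With $\zeta_t=p+g(x_{t-1})-Y_t$, we obtain

$$(x_t^2-x_{t-1}^2)/\eta_t\le-cx_{t-1}^2+2x_{t-1}\zeta_t+\eta_t .$$

Sum by parts as in Lemma 7, and apply the second bound in (7) to $x_{t-1}\mathbf 1(|x_{t-1}|\le1)\zeta_t$. This gives $\sum_{t_0<t\le t_k}x_{t-1}^2\le\mathcal Lt_k^{1-a}$.

By (A1),

$$x_t=(1-c\eta_t)x_{t-1}+\eta_t(\zeta_t+\rho_t),\qquad|\rho_t|\le Cx_{t-1}^2 .$$

Following Polyak and Juditsky (1992), unroll this recursion:

$$\sum_{t_0<t\le t_k}x_t=O(\mathcal L)+\sum_{t_0<s\le t_k}w_s(\zeta_s+\rho_s),\qquad w_s=\eta_s\sum_{t=s}^{t_k}\prod_{i=s+1}^t(1-c\eta_i).$$

The weights are deterministic. They are bounded because

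$$\sum_{s<i\le t}\eta_i\ge2^{-a}\min\{(t-s)\eta_s,\ \eta_0(t-s)^{1-a}\}.$$

The same estimate bounds the initial term by $C/\eta_{t_0}\le\mathcal L$. Now sum over chains and apply (7) to the pooled martingale. ∎

Define

$$S_k=\sum_tx_{k,t},\qquad S=\sum_kS_k,\qquad R^2=\sum_kS_k^2,\qquad A_k=S_k-S_k^\circ .$$

Lemma 8 gives $|S_k^\circ|\le\mathcal L\sqrt{T_k}$ and $|S^\circ|\le\mathcal L\sqrt T$. We also have the identity $\kappa\widehat\sigma_T^2=\sum_kS_k^2/T_k-S^2/T$. Apply it to the unmanipulated chains, noting that the newest chain contributes at most $\mathcal L$. By (3) and (8),

$$(R^\circ)^2=(1+o(1))\sigma^2T,\qquad\big|R^2-(R^\circ)^2-\|A\|_2^2\big|\le\mathcal L\sqrt N\,\|A\|_1.\tag{13}$$

At balanced times, the same identity gives

$$\sqrt T\,\widehat\sigma_T\le(1+o(1))R.\tag{14}$$

At all times, $T_k\le N$ and the triangle inequality give

$$\sqrt T\,\widehat\sigma_T\ge\sqrt{T/(\kappa N)}\,\big(R-|S|\sqrt{N/T}\big).$$

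Since $1\le z(T/M)\le C\sqrt L$, it follows that

$$q<\inf C_T\quad\Longrightarrow\quad S\ge(1-o(1))\,z(T/M)\,R.\tag{15}$$

## Appendix B. Proofs of the Main Results

Write $u=T/M$ and $W_m(u)=W(Mu)/\sqrt M$, which is a standard Brownian motion. We also use

$$E(u)=(1+u)^{-1/2}\exp\{W(u)^2/(2+2u)\},$$

a continuous positive martingale that starts at one and tends to zero.

### B.1 Proof of Theorem 1

*Upper bound.* Fix $0<\delta<1/2$. For small $\epsilon>0$, put

$$\bar A_k=\min\{A_k^+,(1+\epsilon)K_+n_k^{2-a}\}.$$

Lemma 7(a), its reflection and (8) give

$$\sum_kA_k\le\|\bar A\|_1+o(\sqrt T),\qquad\|A\|_1\le\mathcal L\sqrt T .$$

By (13), $R^2\ge(1-o(1))(\sigma^2T+\|\bar A\|_2^2)$. For $\epsilon$ small and $m$ large, $\bar A/(\sigma\sqrt M)$ belongs to $V_+(\beta+\delta)$. Using (3), (15) and $z\ge1$, we conclude that $q<\inf C_T$ implies $W_m(u)\ge b_+^\delta(u)$, where

$$b_\pm^\delta(u)=\inf_{v\in V_\pm(\beta+\delta)}\Big\{(1-\delta)z(u)\sqrt{u+\|v\|_2^2}-\|v\|_1\Big\}.$$

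Similarly, $q>\sup C_T$ implies $W_m(u)\le-b_-^\delta(u)$.

It remains to let $\delta\downarrow0$. Because $\theta<1$, we have $\|v\|_1\le(\sum v_k^\theta)^{1/\theta}\le C$ on these sets. Rescaling $v$ therefore shows that $b_\pm^\delta\uparrow b_\pm$ locally uniformly on $(0,\infty)$.

For large $u$, we have $b_\pm^\delta(u)\ge\frac12\sqrt{u\log u}-C$. For small $u$, split the entries of $v$ at an arbitrary level $h>0$ to obtain

$$\|v\|_1\le Ch^{1-\theta}+C\|v\|_2/h .$$

As $u\downarrow0$, $z(u)\to\infty$, while $uz(u)^2\ge2\log(1/\alpha)$. Choosing $h$ small shows that $b_\pm^\delta$ is bounded below by a positive constant near zero, uniformly in $\delta$.

By continuity at zero and the law of the iterated logarithm, all crossings lie in a random compact subset of $(0,\infty)$ that does not depend on $\delta$. The crossing events therefore decrease almost surely to the event in the theorem.

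*Lower bound.* The functions $b_\pm$ are locally Lipschitz. By the strong Markov property, a Brownian path that touches either boundary almost surely crosses it strictly.

Use rational times and rational vectors to exhaust the strict crossing event. Up to an arbitrarily small probability, it is covered by finitely many events of the form

$$\pm W(u_i)+\|v^{(i)}\|_1>(1+\delta)z(u_i)\sqrt{u_i+\|v^{(i)}\|_2^2}\tag{16}$$

for some $\delta>0$. Each $v^{(i)}\in V_\pm(\beta)$ can be taken to be zero or to satisfy the budget constraint strictly.

The adversary inspects these conditions at times $\lfloor Mu_i\rfloor$, in increasing order, with $S/(\sigma\sqrt M)$ in place of $W(u_i)$. It makes no substitution until one holds. By (3), the probability that one holds is asymptotically at least the probability of the union of the events (16).

The adversary then assigns each nonzero entry $v_k^{(i)}$ to one of the next chains to be created. It supplies the first $\lfloor(v_k^{(i)}\sigma\sqrt M/K_\pm)^\theta\rfloor$ reports of that chain. These are zeros for the plus sign and ones for the minus sign. For large $m$, the total is at most $B_m$.

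Let $T$ be the first balanced time after these chains have caught up. By (A3), $T/M\to u_i$, and $N$ is of larger order than $M^{\theta/2}$. Lemma 7(c) gives

$$A_k/(\sigma\sqrt M)\to\pm v_k^{(i)}$$

in the attacked chains, and $A_k=0$ elsewhere. By (3), $S^\circ$ has changed by $o_{\mathbb P}(\sqrt M)$ since the inspection. Equations (13), (14) and (16) now imply $q\notin C_T$, apart from an event of vanishing probability.

*Extreme cases.* If $\beta=0$, the limiting event is $\{\sup_uE(u)\ge1/\alpha\}$, which has probability $\alpha$.

If $j>\min_uz(u)^2$, choose $u_0$ and a finite $j'\le j$ with $j'>z(u_0)^2$. A vector with $j'$ equal, sufficiently large entries makes the expression in (4) negative. For large $\beta$, both $b_\pm(u_0)$ are therefore negative, and every path belongs to the event. ∎

### B.2 Proof of Theorem 2

At most $j$ entries of $A$ are nonzero, so $\|A\|_1\le\sqrt j\,\|A\|_2$. Equation (13) then gives $R^2\ge(1-o(1))(\sigma^2T+\|A\|_2^2)$. By the Cauchy–Schwarz inequality,

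$$S^2\le\big(|S^\circ|+\sqrt j\,\|A\|_2\big)^2\le\Big\{\frac{(S^\circ)^2}{\sigma^2T}+j\Big\}\big(\sigma^2T+\|A\|_2^2\big).$$

By (3) and (15), miscoverage implies $W_m(u)^2/u+j\ge(1-o(1))z(u)^2$. The ratio $\{W(u)^2/u+j\}/z(u)^2$ is continuous and tends to zero at both ends of $(0,\infty)$. This proves the upper bound on the limit.

Conversely, suppose $W(u)^2/u+j>z(u)^2$ and $W(u)\ne0$. The vector with $j$ entries equal to $u/|W(u)|$ satisfies

$$\frac{|W(u)|+\|v\|_1}{\sqrt{u+\|v\|_2^2}}=\sqrt{W(u)^2/u+j}>z(u).$$

Such a path belongs to the event of Theorem 1 for all large $\beta$. Letting $\beta\to\infty$ gives the lower bound with strict crossing.

Strict and weak crossing have the same probability. If $z(u_0)^2\le j$ for some $u_0$, both probabilities are one. Otherwise the boundary $\sqrt{u\{z(u)^2-j\}}$ is smooth and positive, and the strong Markov argument above applies.

Finally, the limiting event can be written as

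$$E(u)\ge\alpha^{-1}\exp\{-ju/(2+2u)\}\quad\text{for some }u>0.$$

Ville's inequality bounds its probability by $\alpha e^{j/2}$. For fixed $u_0$, put $\alpha'=\alpha\exp\{ju_0/(2+2u_0)\}$. The event contains $\{\sup_{u\ge u_0}E(u)\ge1/\alpha'\}$, whose probability is $\mathbb E\min\{1,\alpha'E(u_0)\}$. This is asymptotic to $\alpha'$ as $\alpha\downarrow0$. Letting $u_0\to\infty$ proves sharpness. ∎

### B.3 Proof of Theorem 3

(i) Use primes for sums over retained iterates. Since $\ell\le2T^\omega$, we have $\mathcal L\ell/N=o(1)$. Apply Lemma 8 with $t_k=\ell\wedge T_k$, both pooled and chain by chain. Discarding iterates changes $S^\circ$ by $o(\sqrt T)$, and changes the vector $(S_k^\circ)_k$ by $o(\sqrt T)$ in Euclidean norm.

For any fixed $\epsilon>0$, we have

$$\sum_k(A_k')^+\le(1+\epsilon)\frac{pB}c+o(\sqrt T),\qquad\sum_k(A_k')^-\le(1+\epsilon)\frac{(1-p)B}c+o(\sqrt T).\tag{17}$$

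For $T\le m^2$, this follows from Lemma 7(b) and (8). For $T>m^2$, it follows from Lemma 7(a), because $B^{2-a}+\mathcal LB=o(\sqrt T)$.

In particular, $|S'|\le\mathcal L\sqrt T$. The number of retained iterates is $T\{1-O(\ell/N)\}$, so $T\check q_T=S'+o(\sqrt T)$. This proves (5).

Every chain with $k<\kappa$ has retained length $(1+o(1))T/\kappa$. Centering at $\check q_T$ changes the vector of their sums by at most $\mathcal L\sqrt N$ in Euclidean norm. Omitting the newest chain changes the unmanipulated vector by at most the same amount. Expanding the square as in (13) gives

$$T\check\sigma_T^2=(1+o(1))\Big\{\sigma^2T+\sum_{k<\kappa}(A_k')^2\Big\}.$$

Together with $\|A'\|_2\le\|A'\|_1$ and (17), this proves (6).

For coverage, note that $\sigma\sqrt{p/(1-p)}=p/c$ and $\sigma\sqrt{(1-p)/p}=(1-p)/c$. Also $B\le Cz(u)\sqrt T$, because $uz(u)^2\ge2\log(1/\alpha)$. By (3), (5) and (6), the event $q\notin\check C_T$ implies

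$$|W_m(u)|\ge(1-C\delta)z(u)\sqrt u .$$

Letting $\delta\downarrow0$, as in Section B.2 with $j=0$, bounds the limiting probability by $\alpha$.

(ii) Substitute $n=\lfloor M^{1/2-\epsilon}\rfloor$ zeros at local times $\ell+1,\ldots,\ell+n$ of the first chain. These times have all occurred by $T=\lceil M\rceil$. For $i\le n$, we have $x_{\ell+i}\ge x_\ell^\circ+pi\eta_{\ell+n}$. Bounding negative differences by the reflection of Lemma 7(a), we obtain

$$A_1'\ge\tfrac12pn^2\eta_{\ell+n}-\mathcal L(n+N^{1-a}).$$

The first term is at least a constant times $\min(n^{2-a},n^2\ell^{-a})$. Since $a\omega<1/2$, it is of larger order than $\sqrt M$ when $\epsilon$ is small. The error term is $o(\sqrt M)$. The retained unmanipulated sum is $O_{\mathbb P}(\sqrt M)$ by (3) and Lemma 8. ∎

### B.4 Proof of Proposition 4

Condition on the transcript so far. Let $Q_0$ and $Q_1$ be the laws of the next honest message when the datum has law $\chi\,dF/\tau$ and $(1-\chi)\,dF/(1-\tau)$, respectively. Privacy implies $(1-r)Q_0\le(1+r)Q_1$.

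Under $F_s$, the message has law $P_s=(\tau-s)Q_0+(1-\tau+s)Q_1$. For small $s>0$,

$$P_s-\Big(1-\frac{rs}p\Big)P_0=\frac s{2p}\{(1+r)Q_1-(1-r)Q_0\}.$$

The right side is a nonnegative measure of mass $rs/p$. The adversary substitutes each user independently with probability $rs/p$ and samples from this measure, normalized. Under $F$, the resulting transcript has exactly the law of an honest transcript under $F_s$.

Take $s=(1-\delta/2)p\beta/(r\sqrt T)$, assuming without loss that $\delta<1$. With probability tending to one, fewer than $\beta\sqrt T$ substitutions are needed. The adversary stops if its budget is exhausted.

We have $F_s(q)=\tau-s\lambda_\chi$, where

$$\lambda_\chi=\frac{\int_{-\infty}^q\chi\,dF-\tau^2}{\tau(1-\tau)}.$$

Hence $q(F_s)-q=(\lambda_\chi+o(1))s/f(q)$. Choosing $\chi$ close to $\mathbf 1(x\le q)$ in $L^1(F)$ makes $\lambda_\chi\ge1-\delta/2$. Regularity gives the stated upward shift, and reflection gives the downward one. ∎

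### B.5 Proof of Corollary 5

Choose an integer $j>z(1)^2$. Attack the first $j$ chains created in arm 2 after its local sample size reaches $M$. Use the bursts of zeros from Section B.1, with all entries equal to $v$. For fixed $v$, this requires $O(M^{\theta/2})$ substitutions at predetermined times.

At the first balanced time after these chains have caught up, Lemma 7(c), (13) and (14) bound the lower endpoint for arm 2 from below by

$$q+\frac{\sigma_2}{\sqrt M}\Big\{W_m(1)+jv-z(1)\sqrt{1+jv^2}+o_{\mathbb P}(1)\Big\},$$

where $\sigma_2$ is the scale of that arm. The upper endpoint for arm 1 is $q+O_{\mathbb P}(M^{-1/2})$. The expression in braces diverges as $v\to\infty$, and every fixed $v$ is eventually affordable. This proves the first claim. The last claim follows from Theorem 3(i) and a union bound over the two arms. ∎
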